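# Excursions, Hitting Times and the Cover Time of the Negative Feedback Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The negative feedback algorithm explores a graph by always leaving a node along a least used edge, with ties broken at random. Its study on general graphs was motivated by passing from the cover time to hitting times, through Matthews' inequality, and then to excursion counts. We ask how these three quantities are related when the Markov property is absent. Matthews' inequality turns out to fail by a power of the number of nodes, even on planar graphs. In its place we prove laws that hold on every graph. Excursion counts, grouped into rounds, obey an exact reciprocity law, and their means form a metric. They are dominated in convex order by Poisson variables. Consequently the cover time is close to the volume of a cone over this metric, and it satisfies an additive version of Matthews' inequality. We also obtain the exact asymptotic cover time of balanced trees and a fluctuation bound for the Eulerian walker on $\mathbb Z^2$.

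## 1 Introduction

Consider a walk $X_0,X_1,\ldots$ on a connected graph with $n$ nodes and $m$ edges. Write $T_j=\inf\{t\ge1:X_t=j\}$, and let $T_C$ be the first time by which every node has been seen. For simple random walk, the cover time $\mathbb E[T_C]$ is controlled by the hitting times. If $\mu^-$ and $\mu^+$ are the smallest and largest values of $\mathbb E[T_j\mid X_0=i]$ over $i\ne j$, then

$$\mu^-H_{n-1}\le \mathbb E[T_C]\le\mu^+H_{n-1},\qquad H_k=1+\tfrac12+\dots+\tfrac1k \tag{1}$$

(Matthews, 1988). Effective resistance gives finer information, and determines the cover time up to a constant factor (Ding, Lee and Peres, 2012).

Fang, Samorodnitsky and Xu (2023) study a walk with memory, the *negative feedback* algorithm. They show that it beats random walk on stars, paths, circles, cliques and balanced trees. For a general graph they cite (1) as a reason to look at hitting times. They then turn to $N_j$, the number of excursions from the starting node needed to find $j$, and analyze it when feedback acts at the starting node only.

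For the full algorithm, the general bound available is the worst-case estimate $T_C=O(m\cdot\mathrm{diam})$. This is known for edge counting (Koenig and Simmons, 1996) and for the closely related rotor walk (Yanovski, Wagner and Bruckstein, 2003; Florescu, Levine and Peres, 2016). Friedrich and Sauerwald (2010) give further worst-case bounds for rotor walks.

How are $T_C$, $T_j$ and $N_j$ actually related when feedback acts everywhere? The proof of (1) restarts the walk at stopping times, so it does not apply. We are not aware of earlier work on this question. Our answer has three parts.

**I. Excursions.** Group the excursions from $i$ into *rounds* of $d_i$ each, where $d_i$ is the degree, and put $K_j=\lceil N_j/d_i\rceil$. On an **arbitrary** graph, the number of rounds from $i$ to $j$ has the same law as the number from $j$ to $i$. Its mean $\rho(i,j)$ is a metric. Moreover $K_j-1$ is dominated in convex order by the Poisson variable with the same mean. The same domination holds for the number of rounds needed to cover the graph.

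**II. A cover time formula.** Let $\kappa$ be the mean number of rounds needed to cover from $i$, and let $r=\max_j\rho(i,j)$. On an **arbitrary** graph,

$$T_C=\sum_v d_v\big(\kappa-\rho(i,v)\big)+O(m\sqrt\kappa),\qquad r\le\kappa\le r+\sqrt{2r\log n}+\tfrac13\log n .$$

The error is bounded in mean and has exponential tails. For the balanced $b$-ary tree of depth $H$, this gives $T_C\sim Hb^{H+1}/(b-1)$.

**III. Failure of Matthews' inequality.** There are an absolute constant $c>0$ and arbitrarily large planar graphs on which $\mathbb E[T_C]\ge n^c\mu^+$.

Section 2 sets up rounds and works through two small examples. Section 3 treats excursions, and Section 4 treats cover and hitting times. Section 5 relates the results to resistance, rotor walks and first-passage percolation, and Section 6 concludes. All proofs are in the appendices.

## 2 Round Formulation

Throughout, $G=(V,E)$ is finite, simple and connected, and $n\ge2$. Each edge gives two opposite *arcs*. We write $\mathbb P_i$ and $\mathbb E_i$ for the negative feedback algorithm started at $i$.

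**Negative feedback algorithm.** At a node $v$, the agent chooses uniformly among the arcs out of $v$ that it has used least often. Each successive block of $d_v$ departures from $v$ therefore uses every outgoing arc once, in a uniformly random order. We call such an order a *list*. Equivalently, each node $v$ holds independent uniform lists $\sigma_v^1,\sigma_v^2,\ldots$, which the agent reads one after another.

**Rounds.** Let $\tau_k$ be the time of the $kd_i$-th return to $i$, with $\tau_0=0$. For a nonempty set $J\subseteq V\setminus\{i\}$, define

$$T_J=\max_{j\in J}T_j,\qquad K_J=\min\{k:T_J\le\tau_k\}.$$

A singleton gives $K_j=\lceil N_j/d_i\rceil$. The set $J=V\setminus\{i\}$ gives $T_C$ and a round count $K_C$. Put

$$\rho(i,j)=\mathbb E_i[K_j],\quad \rho(i,i)=0,\quad r=\max_j\rho(i,j),\quad \kappa=\mathbb E_i[K_C].$$

Let $L_k(v)$ be the number of lists that $v$ has opened by time $\tau_k$. Each arc out of $v$ has then been used $L_k(v)$ or $L_k(v)-1$ times.

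**Routing.** Fix a single list $\sigma_v$ at every node, and a nonempty set $A\subseteq V$. Send one particle along each arc whose tail lies in $A$. A particle that arrives in $A$ stops. A particle at $v\notin A$ leaves by the first unused arc of $\sigma_v$. Let $\Phi(A)$ consist of $A$ and all nodes that the particles visit, and define the *passage time*

$$Z(x,y)=\min\{l\ge0:y\in\Phi^l(\{x\})\}.$$

Unless stated otherwise, the lists are independent and uniform. This map and passage time appear, for rotor walks, in Bou-Rabee and Peres (2026). Parts (a), (b) and (d) of the next lemma are in their Section 2, and (a) is a case of the abelian property (Holroyd et al., 2008).

**Lemma 2.1.**

(a) *The routing uses no arc twice, and the set of arcs it uses does not depend on the order in which particles are moved.*

(b) *$\Phi(A)$ contains all neighbours of $A$. If $A\subseteq B$, then $\Phi(A)\subseteq\Phi(B)$.*

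(c) *The event $\{\Phi(A)=B\}$ depends only on the lists in $B\setminus A$.*

(d) *$Z(x,y)\le \operatorname{dist}(x,y)$ and $Z(x,z)\le Z(x,y)+Z(y,z)$.*

**Two toy graphs.** The first is the triangle. The second is a *kite*: a square with opposite corners $i$ and $c$, together with a leaf $j$ attached to $c$.

**Proposition 2.2.** *On the triangle, $\mathbb E[T_C]=5/2<21/8=\mu^-H_2$. On the kite, $\mathbb P_i(K_j=1)=\mathbb P_j(K_i=1)=5/12$.*

So the lower half of (1) already fails on three nodes. In the kite no symmetry exchanges $i$ and $j$, yet the two probabilities agree. The next section explains why.

## 3 Excursion Laws

We first identify the joint law of the list counts at the end of a round.

**Theorem 3.1.** *For every $k\ge0$,*

$$\big(L_k(v)\big)_{v\in V}\ \overset{d}{=}\ \big(\#\{1\le l\le k:\ Z(i,v)\le l\}\big)_{v\in V}.$$

*In particular, $K_J$ has the same law as $\max_{j\in J}Z(i,j)$.*

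**Remark 3.1.** The range of a rotor walk grows by one application of $\Phi$ per round. The negative feedback algorithm does not evolve in this way, and it may cross an arc several times within one round. Its range is instead a composition of independent copies of $\Phi$ in *reverse* order. Theorem 3.1 is therefore a statement about each fixed $k$.

**Theorem 3.2 (Reciprocity).** *Let $i\neq j$ be nodes of any graph.*

(a) *$\mathbb P_i(K_j=k)=\mathbb P_j(K_i=k)$ for every $k$.*

(b) *$\rho$ is a metric on $V$.*

(c) *$K_j-1$ is stochastically dominated by $\mathrm{Bin}(\operatorname{dist}(i,j)-1,\frac12)$, with equality in law on trees.*

Under random walk $N_j$ is geometric, so a large mean comes with a standard deviation of the same order. Under negative feedback this cannot happen, whatever the degrees or the geometry.

**Theorem 3.3 (Poisson domination).** *Take any graph, any start $i$ and any nonempty $J\subseteq V\setminus\{i\}$. Let $\Pi$ be Poisson with mean $\mathbb E_i[K_J]-1$. Then*

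$$\mathbb E_i[f(K_J-1)]\le\mathbb E[f(\Pi)]\quad\text{for every convex } f:\mathbb R\to\mathbb R .$$

*In particular, $\operatorname{Var}(K_J)\le\mathbb E_i[K_J]-1$.*

On a path the variance of $K_j$ is exactly half of this bound. The theorem also replaces the factor $H_{n-1}$ of (1) by an additive correction.

**Corollary 3.4.** *On every graph, $r\le\kappa\le r+\sqrt{2r\log n}+\frac13\log n$.*

## 4 Cover Time versus Hitting Times

To pass from rounds to steps, define

$$\Psi(a)=\sum_{v\in V}d_v\,\big(a-\rho(i,v)\big)_+ .$$

This is the volume of a cone of height $a$ over $(V,\rho)$, with its apex above $i$.

**Theorem 4.1.** *For any graph, any start $i$, any nonempty $J\subseteq V\setminus\{i\}$ and any $s\ge0$,*

$$\mathbb P_i\Big(\big|T_J-\Psi(\mathbb E_i[K_J])\big|>4m(s+1)\Big)\le6\exp\Big(-\frac{s^2}{4\kappa+2s}\Big).$$

*Hence, for an absolute constant $C$ and every $j\neq i$,*

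$$\mathbb E_i\Big|T_C-\sum_vd_v\big(\kappa-\rho(i,v)\big)\Big|\le Cm\sqrt\kappa,\qquad \mathbb E_i\big|T_j-\Psi(\rho(i,j))\big|\le Cm\sqrt\kappa .$$

One function thus describes both the hitting times and the cover time. Combining this with Corollary 3.4 gives a substitute for (1).

**Corollary 4.2 (Additive Matthews inequality).** *There is an absolute constant $C$ such that, on every graph,*

$$0\le\mathbb E_i[T_C]-\max_{j\ne i}\mathbb E_i[T_j]\le Cm\big(\sqrt{r\log n}+\log n\big).$$

On trees $\rho$ is explicit by Theorem 3.2(c), and the formula can be evaluated. We consider three families.

**Path.** There are $n$ nodes in a line, and the agent starts at one end.

**Balanced tree.** Every inner node has $b$ children, the depth is $H$, and the agent starts at the root.

**Spider.** There are $q$ paths of $q$ edges each, joined at a common end where the agent starts.

**Proposition 4.3.**

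(a) *On the path, $\mathbb E|T_C-n^2/2|=O(n^{3/2})$.*

(b) *On the balanced tree with $b\ge2$ fixed and $H\to\infty$,*
$$\frac{T_C}{Hb^{H+1}/(b-1)}\longrightarrow1\quad\text{in }L^1 .$$

(c) *On the spider, the difference in Corollary 4.2 has exact order $m\sqrt{r\log n}$ as $q\to\infty$.*

Part (b) improves the bound $4H\frac{b+1}{b-1}b^H$ of Fang et al. by the factor $4(b+1)/b$, and supplies the matching lower bound. Random walk needs $(2+o(1))H^2b^{H+1}(\log b)/(b-1)$ steps on this tree (Aldous, 1991). The gain from feedback is therefore asymptotic to $2\log n$. Part (c) shows that the square-root term of Corollary 4.2 is sharp.

Could the multiplicative bound in (1) also hold, perhaps with extra logarithms? It cannot.

**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. For infinitely many $n$, some connected planar graph on $n$ nodes has a node $h$ such that*

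$$\mathbb E_h[T_C]\ \ge\ n^{c}\,\max_{x,y\in V}\mathbb E_x[T_y].$$

In the construction, almost all edges belong to large stars. Each star lies behind a subgraph whose passage time has unusually small fluctuations. There are also many long bare paths. The tip of any one path is very likely to be found before the stars begin to absorb steps. The slowest tip is found many rounds later, and each of those rounds costs about $2m$ steps.

**Remark 4.1.** Fang et al. use (1) only as motivation. None of their theorems depends on it.

## 5 Connections and Discussions

### 5.1 Connection with Effective Resistance

For simple random walk started at $i$, $\mathbb E[N_j]/d_i$ equals the effective resistance between $i$ and $j$ (Lyons and Peres, 2016, Chapter 2). Thus $\rho$ is the negative feedback counterpart of resistance. Both are metrics, and for a given graph distance both are largest on trees. The symmetry of resistance comes from reversibility of the chain. The symmetry of $\rho$ comes from a random decomposition of the arcs into loops.

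### 5.2 Connection with Rotor Walks and Self-Repelling Walks

A rotor walk repeats one list at each node forever. Bou-Rabee and Peres (2026) proved that the clockwise rotor walk on $\mathbb Z^2$ with independent uniform initial rotors, known as the Eulerian walker, is recurrent and has a limit shape. Their shape theorem gives no rate. Our proof of Theorem 3.3 needs only independence of the lists, so it bounds the random fluctuations in their model.

**Proposition 5.1.** *Let $K_x$ be the number of rounds that the Eulerian walker started at $0$ needs to reach $x\in\mathbb Z^2\setminus\{0\}$. Then $K_x-1$ is dominated in convex order by the Poisson variable with the same mean. Hence $\operatorname{Var}(K_x)\le|x|_1$, and almost surely*

$$K_x-\mathbb E[K_x]=O\big(\sqrt{|x|_1\log|x|_1}\big)\quad\text{as }|x|_1\to\infty .$$

Our description of $Z$ on trees is the live-path description of Angel and Holroyd (2011). On $\mathbb Z$, negative feedback is the infinite-repulsion case of the walk of Tóth and Vető (2008), who describe local times by a Ray–Knight argument along the line. Theorem 3.1 plays that role on a general graph, with level sets in place of sites.

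### 5.3 Connection with First-Passage Percolation

Variance bounds that are linear in the mean go back to Kesten (1993) for first-passage percolation on $\mathbb Z^d$. Aldous (2016) proves them for monotone set-valued Markov chains by following the expected remaining time, and we borrow that idea. His basic bound involves the largest possible one-step decrease of this time. Here that decrease is not uniformly bounded, since one round may sweep the whole graph. We instead reveal one list at a time and show that a compensated process cannot jump over an integer.

The subgraphs used for Theorem 4.4 are hierarchical lattices. Their min–sum recursion is familiar from directed polymers (Derrida and Griffiths, 1989).

## 6 Conclusion

Under negative feedback, excursion counts are symmetric and concentrated on every graph. Their means determine hitting and cover times up to explicit additive errors. Hitting times alone do not control the cover time within any polylogarithmic factor.

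Some questions remain. Theorem 4.1 identifies the leading term only when $\Psi(\kappa)\gg m\sqrt\kappa$, which excludes cliques, for example. We do not know whether the term $m\log n$ in Corollary 4.2 is needed. The graphs in Theorem 4.4 have unbounded degrees, and we have not tried to optimize the exponent $c$.

# Appendices

## A Proof of Results in Section 2

**Proof of Lemma 2.1.** As long as no arc has been repeated, a node $v\notin A$ has received at most $d_v$ particles, so its list can serve them all. Hence no arc is ever repeated, and the routing ends.

Call a set $U$ of arcs *closed for $A$* if

- it contains every arc with tail in $A$, and
- for each $v\notin A$ it contains the first $\mathrm{in}_U(v)$ arcs of $\sigma_v$, where $\mathrm{in}_U(v)$ counts the arcs of $U$ entering $v$.

The $a$-th departure from $v\notin A$ is preceded by at least $a$ arrivals. By induction, every partial routing stays inside every closed set. A finished routing uses a closed set, so it uses the smallest one, which we call $U(A)$. This proves (a).

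Every neighbour of $A$ receives a particle, and a set closed for $B\supseteq A$ is closed for $A$. This proves (b). The routing consults only the lists of the nodes it visits outside $A$, which gives (c). Part (d) follows by iterating (b). ∎

**Proof of Proposition 2.2.** On the triangle, the second step finishes the cover with probability $1/2$. Otherwise the agent returns to the start and is forced to the remaining node. So $\mathbb E[T_C]=5/2$, and $\mu^-=\frac12\cdot1+\frac12\cdot\frac52=\frac74$.

On the kite, call the other two corners the *sides*. The first round from a node is the routing of that node, with particles moved one at a time.

From $j$, the particle leaves $c$ for a side with probability $2/3$. It then reaches $i$ directly with probability $1/2$, or through the other side with probability $1/8$. The total is $\frac23\cdot\frac58=\frac5{12}$.

From $i$, both particles pass on to $c$ with probability $1/4$. In that case $j$ is reached exactly when it is among the first two entries at $c$, which has probability $2/3$. Exactly one particle passes with probability $1/2$. In that case $j$ is reached exactly when it is first at $c$, or second after the side that did not pass. This has probability $\frac13+\frac16$. The total is $\frac16+\frac14=\frac5{12}$. ∎

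## B Proof of Results in Section 3

Let $\Phi_l$ be the routing map built from the lists $(\sigma_v^l)_{v\in V}$. The maps $\Phi_1,\Phi_2,\ldots$ are independent copies of $\Phi$. Write $R_l=\Phi^l(\{i\})$. By Lemma 2.1(c), conditioning on $R_0,\ldots,R_l$ leaves the lists outside $R_l$ independent with their original laws. Therefore

$$(R_l)_{l\ge0}\ \overset d=\ \big(\Phi_l\circ\cdots\circ\Phi_1(\{i\})\big)_{l\ge0}. \tag{2}$$

**Proof of Theorem 3.1.** We show by induction on $k$ that, for every realization of the lists,

$$\{X_0,\ldots,X_{\tau_k}\}=\Phi_1\circ\cdots\circ\Phi_k(\{i\}),\qquad L_k=\sum_{l=1}^k\mathbf 1_{\Phi_l\circ\cdots\circ\Phi_k(\{i\})}. \tag{3}$$

The case $k=0$ is trivial. Let $X'$ be the walk from $i$ obtained by deleting the first list at every node, and mark its quantities with primes.

We claim that $X$ is $X'$ with a closed trail of first-list arcs, possibly empty, inserted before each step. This is the splicing in Hierholzer's construction of Euler tours.

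Suppose the claim holds through step $s$ of $X'$. Then $X$ is at $x=X'_s$, and the first-list arcs used so far are *balanced*: each node has as many entering as leaving. Now $X$ follows first-list arcs until it stands at a node whose first list is exhausted. If it stands at $y\ne x$, it has used one more first-list arc into $y$ than out of $y$, so the first list at $y$ is not exhausted. The trail therefore ends at $x$. The next move reads a later list at $x$, and is step $s+1$ of $X'$. This proves the claim.

For $k\ge1$, departure number $kd_i+1$ of $X$ from $i$ is the step that $X'$ takes at time $\tau'_{k-1}$. Let $A$ be the range of $X'$ at that time. Let $U$ be the set of first-list arcs that $X$ has used by time $\tau_k$.

The set $U$ is balanced, consists of initial segments of lists, and contains all arcs with tail in $A$. So it is closed for $A$ with respect to $\sigma^1$. Conversely, each inserted trail starts in $A$, so the induction in the proof of Lemma 2.1 shows that $U$ lies inside every closed set. Hence $U=U(A)$.

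It follows that the range of $X$ at time $\tau_k$ is $\Phi_1(A)$, and that $L_k=L'_{k-1}+\mathbf 1_{\Phi_1(A)}$. The induction hypothesis for $X'$ now gives (3).

Reversing the order of $\Phi_1,\ldots,\Phi_k$ and using (2), we get $L_k\overset d=\sum_{l=1}^k\mathbf 1_{R_l}$. This is the first assertion. The second follows because $K_J\le k$ exactly when $L_k\ge1$ on $J$. ∎

**Proof of Theorem 3.2.** (a) At each node, independently choose a uniform bijection from entering arcs to leaving arcs. Together these form a permutation of all arcs, whose cycles we call *loops*. Write $x\sim y$ if some loop passes through both $x$ and $y$.

Let the particles sent from $A$ follow the bijections instead of the lists. They trace the pieces of loops between consecutive visits to $A$, and these pieces share no arc. A particle entering $v\notin A$ thus arrives by a new arc. Given the past, it leaves by a uniform unused arc, just as it would with lists. Hence

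$$\Phi(A)\ \overset d=\ \{y:\ y\sim x\text{ for some }x\in A\}.$$

Take independent copies $\sim_1,\ldots,\sim_k$ of this relation. By (2) and Theorem 3.1,

$$\mathbb P_i(K_j\le k)=\mathbb P\big(\text{there is a chain } i=x_0\sim_1x_1\sim_2\cdots\sim_kx_k=j\big).$$

The relations are symmetric and identically distributed. Reversing their order exchanges $i$ and $j$.

(b) Symmetry is (a), and $\rho(i,j)\ge1$ for $i\ne j$. For the triangle inequality, take expectations in Lemma 2.1(d).

(c) First let $G$ be a tree rooted at $i$. Call the edge from a node $x\neq i$ to one of its children *late* if $\sigma_x$ lists the parent before that child. Consider the routing of a connected set containing $i$. A particle entering an outside node $x$ from its parent visits exactly the children listed before the parent. It returns from each of them and then leaves $x$ for good. Hence, for $j\ne i$,

$$Z(i,j)=1+\#\{\text{late edges on the path from $i$ to $j$}\}. \tag{4}$$

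The edges after the first are late independently with probability $1/2$. This gives the binomial law.

On a general graph, realize $\Phi(A)$ by loops. Let $x\notin A$ and let $y$ be a neighbour of $x$. Condition on all bijections except the one at $x$. Each arc out of $x$ then starts a strand that runs until it first returns to $x$. We have $x\in\Phi(A)$ exactly when some strand meets $A$.

The bijection at $x$ induces a uniform permutation of the strands. Two given strands lie in the same cycle of it with probability at least $1/2$. Apply this to a strand meeting $A$ and the strand starting with $(x,y)$. We obtain

$$\mathbb P(y\in\Phi(A))\ge\tfrac12\,\mathbb P(x\in\Phi(A)).$$

Now follow a shortest path from $A$ to $j$. For $1\le a\le\operatorname{dist}(A,j)$, one application of $\Phi$ reduces the distance to $j$ by at least $a$ with probability at least $2^{1-a}$.

By (2), $\mathbb P_i(K_j\le k)$ is therefore at least the probability that $k$ independent geometric variables with parameter $1/2$ sum to $\operatorname{dist}(i,j)$ or more. That probability equals $\mathbb P(\mathrm{Bin}(\operatorname{dist}(i,j)-1,\frac12)\le k-1)$. ∎

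**Proof of Theorem 3.3.** We work with one list per node, and use only that the lists are independent. For nonempty $A$, let

$$W(A)=\#\{l\ge1:\ J\not\subseteq\Phi^l(A)\},\qquad w(A)=\mathbb E[W(A)].$$

By Lemma 2.1, $W(A)$ is nonincreasing in $A$ and depends only on the lists outside $A$. Put $Y=W(\{i\})$. By Theorem 3.1, $Y$ has the law of $K_J-1$. Note that $W(R_k)=(Y-k)_+$ and $W(V)=0$.

*Step 1: revealing the lists.* Carry out the routings that produce $R_1,R_2,\ldots$, moving particles by a fixed rule. Reveal each list when it is first needed. This orders the nodes as $v_1=i,v_2,\ldots,v_n$. Let $A_t=\{v_1,\ldots,v_t\}$, and let $\mathcal F_t$ be generated by $v_2,\ldots,v_t$ and their lists. Given $\mathcal F_t$, the lists outside $A_t$ are independent with their original laws.

For $t<n$, the information in $\mathcal F_t$ suffices to run the procedure until a new list is needed. It therefore determines $v_{t+1}$, the number $k_t$ of routings completed at that moment, and the sets $R_0,\ldots,R_{k_t}$. Moreover,

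$$R_{k_t}\subseteq A_t\subseteq A_{t+1}\subseteq R_{k_t+1}. \tag{5}$$

*Step 2: a process that cannot jump over an integer.* Define

$$S_t=\mathbb E[Y-W(A_t)\mid\mathcal F_t]=\mathbb E[Y\mid\mathcal F_t]-w(A_t).$$

Then $S_1=0$ and $S_n=Y$. Since $A_{t+1}$ is $\mathcal F_t$-measurable,

$$\mathbb E[S_{t+1}\mid\mathcal F_t]=S_t+\delta_t,\qquad \delta_t=w(A_t)-w(A_{t+1})\ge0. \tag{6}$$

The integer $a_t=\min(Y,k_t)=\#\{1\le l\le k_t:J\not\subseteq R_l\}$ is also $\mathcal F_t$-measurable. By (5) and monotonicity, both $Y-W(A_t)$ and $Y-W(A_{t+1})$ lie between $\min(Y,k_t)$ and $\min(Y,k_t+1)$. Taking conditional expectations gives

$$S_t,\ S_{t+1}\in[a_t,a_t+1]. \tag{7}$$

*Step 3: comparison.* We have $0\le Y\le n$. Replace $f$ by its linear interpolation at $0,1,\ldots,n$, extended linearly beyond these points. This leaves $\mathbb E[f(Y)]$ unchanged and does not increase $\mathbb E[f(\Pi)]$.

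Put $f_\lambda(s)=\mathbb E[f(s+\mathrm{Poi}(\lambda))]$. This function is finite, convex, and linear between consecutive integers. Jensen's inequality and the additivity of Poisson variables give $f_\lambda(s+\delta)\le f_{\lambda+\delta}(s)$ for $\delta\ge0$. By (6) and (7),

$$\mathbb E\big[f_{w(A_{t+1})}(S_{t+1})\mid\mathcal F_t\big]=f_{w(A_{t+1})}(S_t+\delta_t)\le f_{w(A_t)}(S_t).$$

So $f_{w(A_t)}(S_t)$ is a supermartingale. Its first value is $\mathbb E[f(\Pi)]$ and its last value is $f(Y)$. ∎

Taking $f$ exponential gives, for every real $\theta$,

$$\mathbb E_i\big[e^{\theta(K_J-\mathbb E_i[K_J])}\big]\le\exp\big((\mathbb E_i[K_J]-1)(e^\theta-1-\theta)\big). \tag{8}$$

**Proof of Corollary 3.4.** Since $K_C=\max_jK_j$, we have $\kappa\ge r$. For $0<\theta<3$, Jensen's inequality and (8) give

$$\kappa-r\le\frac1\theta\log\sum_{j\ne i}\mathbb E_i\big[e^{\theta(K_j-\rho(i,j))}\big]\le\frac{\log n}\theta+\frac{r\theta}{2(1-\theta/3)}.$$

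Choose $1/\theta=\frac13+\sqrt{r/(2\log n)}$. ∎

## C Proof of Results in Section 4

**Proof of Theorem 4.1.** Write $a=\mathbb E_i[K_J]$ and

$$D=\frac1{2m}\sum_vd_v\,|Z(i,v)-\rho(i,v)|.$$

We have $e^\theta-1-\theta\le\theta^2$ for $|\theta|\le1$. Also, $a$ and all $\rho(i,v)$ are at most $\kappa$. By (8) and convexity, both $\mathbb E[e^{\theta|K_J-a|}]$ and $\mathbb E[e^{\theta D}]$ are at most $2e^{\kappa\theta^2}$ for $0\le\theta\le1$. Taking $\theta=s/(2\kappa+s)$ gives

$$\mathbb P(|K_J-a|>s)\le\varepsilon,\qquad\mathbb P(D>s)\le\varepsilon,\qquad\text{where }\varepsilon=2e^{-s^2/(4\kappa+2s)}.$$

Fix $k\geq0$. The number of departures from $v$ before time $\tau_k$ lies between $d_v(L_k(v)-1)$ and $d_vL_k(v)$. Couple $L_k$ with $Z$ as in Theorem 3.1, so that $L_k(v)-(k-Z(i,v))_+\in\{0,1\}$. Summing over $v$ gives $|\tau_k-\Psi(k)|\le2m(1+D)$. Thus

$$\mathbb P_i\big(|\tau_k-\Psi(k)|>2m(s+1)\big)\le\varepsilon. \tag{9}$$

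Let $k_+=\lfloor a+s\rfloor$ and $k_-=\max(0,\lceil a-s\rceil-1)$. If $|K_J-a|\le s$, then $\tau_{k_-}\le T_J\le\tau_{k_+}$. The function $\Psi$ is nondecreasing and $2m$-Lipschitz, so

$$\Psi(k_+)\le\Psi(a)+2ms,\qquad\Psi(k_-)\ge\Psi(a)-2m(s+1).$$

Apply (9) at $k_-$ and $k_+$. Then $|T_J-\Psi(a)|\le4m(s+1)$ outside an event of probability at most $3\varepsilon$.

Integrating in $s$ and using $\kappa\ge1$ gives the bounds in mean. For $T_C$ the positive parts in $\Psi$ can be dropped, because $\kappa\ge r$. ∎

**Proof of Corollary 4.2.** The lower bound is clear. For the upper bound, choose $j$ with $\rho(i,j)=r$. Since $\Psi(\kappa)-\Psi(r)=2m(\kappa-r)$, Theorem 4.1 gives

$$\mathbb E_i[T_C]-\mathbb E_i[T_j]=2m(\kappa-r)+O(m\sqrt\kappa). \tag{10}$$

Now apply Corollary 3.4. ∎

**Proof of Proposition 4.3.** Consider a tree of depth $H$ rooted at $i$, and write $|v|$ for the depth of $v$. Then $\rho(i,v)=(|v|+1)/2$ for $v\neq i$, and $\kappa\le H$. Theorem 4.1 becomes

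$$\mathbb E\Big|T_C-\sum_vd_v\big(\kappa-|v|/2\big)\Big|=O(n\sqrt H). \tag{11}$$

(a) Here $\kappa=n/2$, and the sum is $n^2/2+O(n)$.

(b) We have $m\sim b^{H+1}/(b-1)$ and $\sum_vd_v|v|=2m(H-O(1))$. By (11), it suffices to show that $\kappa=H-o(H)$.

Fix $l\ge2$ and start from a node of depth one. Define the offspring of a node to be its descendants $l$ levels down whose connecting path has at most one edge that is not late. Different individuals use disjoint sets of lists, so this is a Galton–Watson process. Its mean is $(b/2)^l(l+1)>1$, so it survives with some probability $p_l>0$.

By (4) and Theorem 3.1, $K_C\ge(l-1)\lfloor(H-1)/l\rfloor$ with probability at least $p_l$. Theorem 3.3 gives $\operatorname{Var}(K_C)\le H$. Chebyshev's inequality then yields

$$\kappa\ge(1-1/l)H-l-\sqrt{H/p_l}.$$

Let $H\to\infty$ and then $l\to\infty$.

(c) Here $r=(q+1)/2$ and $n=q^2+1$, and the largest hitting time is that of a tip. The variable $K_C-1$ has the law of the maximum of $q$ independent $\mathrm{Bin}(q-1,\frac12)$ variables. Standard binomial tail estimates give $\kappa-r\sim\sqrt{r\log q}$. The claim follows from (10). ∎

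The proof of Theorem 4.4 needs two lemmas. A *wire* is a connected graph $F$ with two distinct terminals $\mathsf s$ and $\mathsf t$. Write $Z_F$ for $Z(\mathsf s,\mathsf t)$ computed in $F$. We say that $F$ is *embedded* in $G$ if it is a subgraph whose non-terminal nodes have no further edges in $G$.

**Lemma C.1.**

(a) *$Z_F$ depends only on the lists at non-terminal nodes. If $F$ is embedded in $G$, then $Z(\mathsf s,\mathsf t)\le Z_F$ in $G$.*

(b) *If $F$ consists of wires $F^1,\ldots,F^p$ in parallel, then $Z_F=\min_aZ_{F^a}$.*

(c) *If $F$ consists of wires $F^1,\ldots,F^b$ in series, then $0\le\sum_aZ_{F^a}-Z_F\le b-1$.*

*Proof.* Let $\mathsf s\in A$ and $\mathsf t\notin A$. By Lemma 2.1(a), we may hold any particles that reach $\mathsf t$ until no others can move. Up to that moment $\mathsf s$ absorbs particles and $\mathsf t$ releases none. So the particles in $F$ move as in the routing of $A\cap F$ in $F$ alone.

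Thus $\mathsf t$ is reached in $G$ whenever it is reached in $F$. If it is not reached in $G$, the two routings visit the same nodes of $F$. Iterating from $\{\mathsf s\}$ proves (a). It also proves (b), since in a parallel connection the first particle to reach $\mathsf t$ does so within one of the wires.

For (c), the lower inequality follows from (a) and the triangle inequality. For the upper one, by induction we may take $b=2$. The common terminal is first reached at iteration $Z_{F^1}$, so the set reached after $Z_{F^1}-1$ iterations lies in $V(F^1)$. Starting from all of $V(F^1)$, it takes $Z_{F^2}$ iterations to reach $\mathsf t$. Monotonicity gives $Z_F\ge Z_{F^1}-1+Z_{F^2}$. ∎

A path with mean passage time $\lambda$ has fluctuations of order $\sqrt\lambda$. The next lemma builds wires with polynomially smaller fluctuations.

**Lemma C.2.** *There are constants $C$ and $b\ge16$, and series–parallel wires $F_1,F_2,\ldots$, with the following properties. Put $\lambda_l=\mathbb E[Z_{F_l}]$.*

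(a) *We have $b^l\le\lambda_l\le Cb^l$. The wire $F_l$ has at most $C^l$ edges, and all its nodes are within distance $C\lambda_l$ of $\mathsf s$.*

(b) *$\mathbb E|Z_{F_l}-\lambda_l|\le C2^{-l}\sqrt{\lambda_l}$.*

(c) *In any graph in which $F_l$ is embedded, $\mathbb E(Z(\mathsf s,y)-\lambda_l)_+\le C2^{-l}\sqrt{\lambda_l}$ for every $y\in F_l$.*

*Proof.* *Step 1: choice of constants.* The minimum of $p$ independent standard normal variables, centred at its mean, tends to $0$ in $L^4$ as $p\to\infty$. Indeed, its deviation from its median tends to $0$ in probability, and Gaussian concentration bounds the tails uniformly. Fix $p$ so that this $L^4$ norm is below $1/4$.

We claim that the following holds for all large $b$. If $\xi_{c,a}$ are i.i.d. with mean $0$ and $\|\xi_{c,a}\|_4\le1$, then $Q=\min_{c\le p}\sum_{a\le b}\xi_{c,a}$ satisfies

$$\|Q-\mathbb E Q\|_4\le\sqrt b/4,\qquad -p\sqrt b\le\mathbb EQ\le0. \tag{12}$$

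The second assertion holds because each of the $p$ sums has mean $0$ and $L^1$ norm at most $\sqrt b$.

Suppose the first assertion fails along some sequence of laws with $b\to\infty$. Pass to a subsequence along which the variance of $\xi_{1,1}$ tends to some $v\le1$. By Lyapunov's theorem, each sum divided by $\sqrt b$ converges in law to $N(0,v)$. Its fourth moment converges to $3v^2$ by direct expansion.

The fourth powers of these normalized sums are therefore uniformly integrable, and so is $Q^4/b^2$. It follows that $\|Q-\mathbb EQ\|_4/\sqrt b$ converges to a number below $1/4$, a contradiction.

Fix such a $b$ of the form $4\beta^2$, where $\beta\ge2$ is an integer.

*Step 2: the recursion.* Let $F_0$ be a path with $P_0$ edges, where $P_0$ is a large constant. Let $F_{l+1}$ consist of $p$ chains in parallel, each made of $b$ copies of $F_l$ in series. Then $F_l$ has $P_0(pb)^l$ edges, and its nodes are within distance $P_0b^l$ of $\mathsf s$. By Lemma C.1,

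$$Z_{F_{l+1}}=\min_{c\le p}\sum_{a\le b}Z_{c,a}-\zeta,\qquad0\le\zeta\le b,$$

where the $Z_{c,a}$ are independent copies of $Z_{F_l}$.

Put $\eta_l=\sqrt{P_0}\,\beta^l$, and require $\sqrt{P_0}\ge8\beta$, so that $b\le\eta_{l+1}/2$ for all $l\ge0$. We claim that $\|Z_{F_l}-\lambda_l\|_4\le\eta_l$. For $l=0$ this is a binomial moment bound. The induction step follows from (12):

$$\|Z_{F_{l+1}}-\lambda_{l+1}\|_4\le\eta_l\sqrt b/4+b\le\eta_{l+1}.$$

The second part of (12) gives

$$0\le b\lambda_l-\lambda_{l+1}\le(2p+1)\eta_{l+1}. \tag{13}$$

Divide by $b^{l+1}$ and sum. Since $\lambda_0=(P_0+1)/2$, for large $P_0$ we obtain

$$\lambda_0\ge\lambda_l/b^l\ge\lambda_0-(2p+1)\sqrt{P_0}\ge1.$$

This proves (a). It also gives $\eta_l\le\sqrt{P_0}\,2^{-l}\sqrt{\lambda_l}$, which proves (b).

*Step 3: inner nodes.* To reach $y$ from $\mathsf s$, cross at most $b-1$ copies of $F_{l-1}$, then at most $b-1$ copies of $F_{l-2}$, and so on. Finish along at most $P_0$ edges. By Lemmas 2.1(d) and C.1(a), $Z(\mathsf s,y)$ is at most $P_0$ plus the sum of the passage times of these copies. By (13), this upper bound has mean at most

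$$P_0+\sum_{a<l}(b-1)\lambda_a=P_0+\lambda_l-\lambda_0+\sum_{a<l}(b\lambda_a-\lambda_{a+1})\le\lambda_l+C\eta_l.$$

Its mean absolute deviation is at most $b\sum_{a<l}\eta_a\le C\eta_l$. This proves (c). ∎

**Proof of Theorem 4.4.** Take $l$ large. Write $F=F_l$, $\lambda=\lambda_l$ and $\eta=2^{-l}\sqrt\lambda$, and note that $\eta\ge1$. Below, $C$ denotes constants that do not depend on $l$.

*Step 1: the graph.* Attach two kinds of branches to a hub $h$.

- There are $\lceil\lambda^3\rceil$ *light* branches. Each is a path with $P=2\lfloor\lambda-\sqrt{\lambda\log\lambda}\rfloor-1$ edges.
- There are $q=\lceil\lambda\rceil$ *heavy* branches. Each is a copy of $F$ with $\mathsf s=h$, together with $M$ leaves attached to its terminal $\mathsf t$.

Here $M$ is the total number of edges in all the paths and all the copies of $F$. We call the remaining edges *star edges*. The graph is planar and has $m=(q+1)M$ edges. Its diameter is at most $C\lambda$, and $n\le C^l$.

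For the walk from $h$, every set appearing in (3) contains $h$, so each routing acts separately in each branch. The families $(L_k(v))_{k\ge0,\,v\in B\setminus\{h\}}$ are therefore independent for different branches $B$. For the terminal $\mathsf t_B$ of a heavy branch, Theorem 3.1 gives

$$L_k(\mathsf t_B)\ \overset d=\ (k+1-Z_F)_+\qquad(k\ge0). \tag{14}$$

The passage time $Z'$ from $h$ to the tip of a light branch has the law of $1+\mathrm{Bin}(P-1,\frac12)$. Its mean is $\lfloor\lambda-\sqrt{\lambda\log\lambda}\rfloor$. Hoeffding's inequality and the de Moivre–Laplace estimate give

$$\mathbb E(Z'-\lambda)_+\le\int_{\sqrt{\lambda\log\lambda}}^\infty e^{-z^2/\lambda}\,dz\le1,\qquad \mathbb P\big(Z'\ge\lambda+\sqrt\lambda\big)=\lambda^{-1+o(1)}\ge\lambda^{-2}. \tag{15}$$

Set $K_h=0$. Combining (15) with Lemma C.2(c) and Theorem 3.1, we get

$$\mathbb E_h(K_y-\lambda)_+\le C\eta\quad\text{for every node }y. \tag{16}$$

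For a leaf of a star this also uses $Z(h,y)\le Z(h,\mathsf t_B)+1$.

*Step 2: the cover time is large.* Let $J$ be the set of tips of the light branches. By (15) and Theorem 3.1, $K_J\ge\lambda+\sqrt\lambda$ with probability at least $1-e^{-\lambda}$. Hence $\mathbb E_h[K_J]\ge\lambda+\sqrt\lambda-1$.

We have $T_C\ge\tau_{K_J-1}$. By that time each star edge of a heavy branch $B$ has been crossed at least $L_{K_J-1}(\mathsf t_B)-1$ times. Since $K_J$ is independent of the list counts in $B$, (14) gives

$$\mathbb E_h[T_C]\ge qM\big(\mathbb E_h[K_J]-\lambda-1\big)\ge qM(\sqrt\lambda-2). \tag{17}$$

*Step 3: every hitting time is small.* A return time is at most $\tau_1\le2m$, so let $x\ne y$. We have $K_y\le\operatorname{dist}(x,y)$ almost surely, and $L_k\le k$. The walk from $x$ therefore uses each arc at most $C\lambda$ times before $T_y$.

Consider the edges that are not star edges, together with the star edges of the at most two branches containing $x$ or $y$ as a non-hub node. These are at most $3M$ edges, so they account for at most $C\lambda M\le CqM$ steps.

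For the remaining stars, compare the walk $X$ from $x$ with the walk $X^h$ from $h$ that uses the same lists. Stop $X$ when it is at $h$ and has left $h$ exactly $kd_h$ times. Let $u(v)$ be its number of departures from $v$ by then. It has arrived at each $v\ne h$ at most $u(v)$ times.

We claim that $X^h$ leaves each node $v$ at most $u(v)$ times in its first $k$ rounds. Otherwise, consider the first excess departure. It occurs at some $v\neq h$, since $u(h)=kd_h$. Before it, $X^h$ has arrived at $v$ exactly $u(v)+1$ times, using only list entries that $X$ also used. This is a contradiction.

Take $k=K_y$, computed for $X^h$. By the claim, or trivially if $y=h$, the walk $X$ has hit $y$ by the time it is stopped. Let $B$ be one of the remaining heavy branches. The two walks make the same excursions into $B$, since these depend only on the lists at $h$ and in $B$. So $X$ takes at most $2M\,L_{K_y}(\mathsf t_B)$ steps on the star edges of $B$ before $T_y$, where $L$ refers to $X^h$.

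The variable $K_y$ is independent of the list counts in $B$. By (14), (16) and Lemma C.2(b),

$$\mathbb E_h\big[L_{K_y}(\mathsf t_B)\big]\le1+\mathbb E_h(K_y-\lambda)_++\mathbb E(\lambda-Z_F)_+\le C\eta .$$

Summing over $B$ gives

$$\max_{x,y}\mathbb E_x[T_y]\le CqM\eta. \tag{18}$$

By (17) and (18), the cover time from $h$ is at least $2^l/C$ times the largest hitting time. Since $n\le C^l$, this ratio exceeds $n^c$ for some absolute $c>0$ and all large $l$. ∎

## D Proof of Result in Section 5

**Proof of Proposition 5.1.** Let $\sigma_v$ be the clockwise order that starts just after the initial rotor at $v$. These lists are independent. We use two results of Bou-Rabee and Peres (2026), who call rounds *circuits*.

- Almost surely the walk is recurrent, so every round ends (their Theorem 1.1(i)).
- In that case the range after $l$ rounds is $\Phi^l(\{0\})$ (their Proposition 2.4).

Thus $K_x=Z(0,x)\le|x|_1$.

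Restrict the lists to a box $[-M,M]^2$ containing $x$, by deleting the arcs that leave it. The proof of Theorem 3.3 applies to the passage time from $0$ to $x$ in this box, because it uses only independence of the lists. That passage time is at most $|x|_1$. It equals $K_x$ once the interior of the box contains the finite set $\Phi^{|x|_1}(\{0\})$.

As in that proof, it suffices to treat convex functions of at most linear growth. For these, bounded convergence as $M\to\infty$ gives the domination, and the variance bound follows.

As in the proof of Theorem 4.1,

$$\mathbb P\big(|K_x-\mathbb E[K_x]|>s\big)\le2e^{-s^2/(4|x|_1+2s)}.$$

For $s=4\sqrt{|x|_1\log|x|_1}$ the right side is $|x|_1^{-4+o(1)}$, which is summable over $\mathbb Z^2\setminus\{0\}$. The Borel–Cantelli lemma gives the almost sure bound. ∎
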